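\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\probP}{\mathbb P}
\newcommand{\exP}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\begin{document}

\title{Nearly Tight Smoothed Bounds for $k$-Swap Makespan Scheduling\\ with $k\ge 3$ and at Least Three Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local search is a standard way of scheduling $n$ jobs on $m$ identical machines so as to minimize the makespan. In the \emph{$k$-swap} neighborhood, two machines exchange at most $k$ jobs in total. For $k\ge3$, sequences of improving $k$-swaps can be exponentially long. Rohwedder, Safari and Vredeveld showed that, for constant $k$ and independent processing times in $[0,1]$ with densities at most $\phi$, the longest such sequence has expected length $O(m^2\cdot n^{2k+2}\cdot\log m\cdot\phi)$. In this paper, we improve this bound to $O(n^{k+1}\cdot\log m\cdot\phi)$ under the same assumptions. We also prove a lower bound of $\Omega(n^{k+1}\cdot\phi)$ for all $k\ge3$, $m\ge3$ and $1\le\phi\le2^{cn}$, where $c>0$ depends only on $k$. In this range, the smoothed length of the longest improving sequence is therefore determined up to a factor of $O(\log m)$, and it is $\Theta(n^{k+1}\cdot\phi)$ when $m$ is fixed.
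\end{abstract}

\section{Introduction}

A local search algorithm repeatedly replaces its current solution by one from a prescribed neighborhood. In \emph{iterative improvement}, only better neighbors are accepted, and a \emph{pivot rule} chooses among them. The number of iterations needed to reach a local optimum depends on this rule and on the initial solution. To obtain a guarantee that is valid for all of these choices, one has to bound the length of the longest sequence of improving steps.

We study this length for the problem $P{\parallel}C_{\max}$, in which $n$ jobs are assigned to $m$ identical machines and the largest machine load is to be minimized. In the \emph{jump} neighborhood, a single job is reassigned. Brucker et al.~\cite{BHW} proved that a particular jump heuristic stops after $O(n^2)$ iterations, and Hurkens and Vredeveld~\cite{HV} gave a matching lower bound. Brunsch et al.~\cite{BER} obtained further worst-case and smoothed bounds for moves of single jobs. The quality of jump and \emph{swap} optimal schedules was analyzed by Schuurman and Vredeveld~\cite{SV}. Both neighborhoods are generalized by the \emph{$k$-swap} neighborhood, in which two machines exchange at most $k$ jobs. Rohwedder, Safari and Vredeveld~\cite{RSV1} showed that for $k\ge3$, it admits improving sequences of length $2^{\Omega(n)}$.

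\emph{Smoothed analysis}, due to Spielman and Teng~\cite{ST}, asks whether such behavior survives random noise. We use the model of Beier and V\"ocking~\cite{BV}, where each input number is drawn from an adversarial density bounded by $\phi\ge1$. Polynomial bounds in this model are known for 2-opt~\cite{ERV} and for a broad class of local search problems with linear objectives~\cite{GGM}. The closest work to ours is that of Rohwedder, Safari and Vredeveld~\cite{RSV2}, who bounded the smoothed number of $k$-swaps by
\[
O(m^2\cdot n^{2k+2}\cdot\log m\cdot\phi)
\]
for constant $k$. To our knowledge, this is the best bound so far for general $k$, and no corresponding lower bound has been given. Their proof distinguishes two types of iterations. It bounds the length of a run of the first type and the total number of iterations of the second type, and multiplies the two bounds. Each of them contributes a factor of $n^k$.

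In this paper, we show that one factor of $n^k$ suffices. For every constant $k\ge1$ and all $m\ge2$, the longest improving sequence has expected length
\[
O(n^{k+1}\cdot\log m\cdot\phi)
\]
(Theorem~\ref{thm:upper}), which improves the bound of~\cite{RSV2} by a factor of $m^2\cdot n^{k+1}$. We then prove a lower bound of $\Omega(n^{k+1}\cdot\phi)$ for $k\ge3$, $m\ge3$ and $1\le\phi\le2^{cn}$, where $c=c(k)>0$ (Theorem~\ref{thm:lower}). In this range, the dependence on both $n$ and $\phi$ is thus optimal. Some restriction on $\phi$ is necessary, as there are only $m^n$ schedules. The lower bound concerns the longest sequence, so specific pivot rules may be faster. We leave open whether the factor $\log m$ is needed, and we claim no lower bound for $k\le2$ or $m=2$.

\section{Preliminaries and Notation}

Throughout, $n,m\ge2$, the number $k$ is a constant, and asymptotic notation hides factors that depend only on $k$. Job $j$ has processing time $p_j$, and $p(S)=\sum_{j\in S}p_j$. In a schedule, $M_i$ is the set of jobs on machine $i$ and $L_i=p(M_i)$ is its load. The makespan is $L_{\max}=\max_iL_i$. The \emph{gap} of machine $i$ is $g_i=L_{\max}-L_i$, and a machine with gap zero is \emph{critical}.

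A \emph{move} is an ordered pair $(A,B)$ of disjoint sets of jobs with $1\le|A|+|B|\le k$. Its \emph{value} is $p(A)-p(B)$. A move can be described by a list of $k$ signed jobs, with repetitions allowed. Hence there are at most $N=(2n)^k$ moves, and at most $2(2n)^{k-1}=N/n$ of them contain a given job. If $A\subseteq M_i$ and $B\subseteq M_{i'}$, then exchanging $A$ and $B$ is a \emph{$k$-swap} with \emph{donor} $i$ and \emph{receiver} $i'$. As in~\cite{RSV2}, it is \emph{improving} if $i$ is critical and $0<p(A)-p(B)<g_{i'}$.

The processing times are drawn independently from densities $f_1,\dots,f_n:[0,1]\to[0,\phi]$. Almost surely, all moves have distinct nonzero values, and we assume that this is the case. We denote by $T$ the maximum length of a sequence of improving $k$-swaps, over all initial schedules. It is finite, since an improving $k$-swap decreases $\sum_iL_i^2$.

We write $x^+=\max\{x,0\}$, and $|I|$ for the length of an interval $I$. The following estimate is standard in smoothed analysis.

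\begin{lemma}\label{lem:density}
Let $\xi$ be a vector of independent random variables with densities at most $\phi$, let $u,u'$ be integer vectors, and let $I,I'$ be intervals. If $u\ne0$, then $\probP(u\cdot\xi\in I)\le\phi|I|$. If $u$ and $u'$ are linearly independent, then $\probP(u\cdot\xi\in I,\ u'\cdot\xi\in I')\le\phi^2|I||I'|$.
\end{lemma}
\begin{proof}
Choose one coordinate on which $u$ is nonzero, or two coordinates on which $u$ and $u'$ have a nonzero determinant, and condition on all others. The coefficient or determinant has absolute value at least $1$, so the claim follows by a change of variables.
\end{proof}

We also use three classical results.
\begin{itemize}
\item \emph{Efron--Stein inequality}~\cite[Section 3.1]{BLM}. Let $V$ be a bounded function of independent variables $\xi_1,\dots,\xi_n$, and let $V_j$ be any bounded function of the variables other than $\xi_j$. Then $\Var(V)\le\sum_j\exP((V-V_j)^2)$.
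\item \emph{Chernoff bound}~\cite{AS}. If a sum of independent indicators has mean $\mu$, then it is at most $\mu/2$ with probability at most $\exp(-\mu/8)$.
\item \emph{Tur\'an's theorem}~\cite{AS}. A graph with $a$ vertices and $b$ edges has an independent set of size at least $a^2/(a+2b)$.
\end{itemize}

\section{Smoothed Analysis}

In this section, we prove the upper bound. A donor never becomes empty in an improving $k$-swap, so at most $n$ machines are ever used in an improving sequence. We may therefore assume that $m\le n$. Our analysis follows the gaps of the machines.

\begin{observation}\label{obs:split}
Consider an improving $k$-swap of value $d$ whose receiver has gap $g$. The new gaps are obtained by first replacing the gaps $0$ and $g$ of the donor and the receiver by $d$ and $g-d$, and then subtracting the same nonnegative amount from all gaps.
\end{observation}

Thus every iteration splits a gap into two parts. The difficult case is that $g-d$ is tiny, because the two machines then essentially trade their loads. In this case, however, a gap larger than $d$ is replaced by gaps of at most $d$. This kind of progress was already used in~\cite{BHW,RSV1,RSV2}. We construct a single potential that measures both this progress and the progress of more even splits, so that no two bounds have to be multiplied.

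Let $D$ be the set of positive values of moves, let $\delta_{\min}=\min D$, and let $D'=D\setminus\{\delta_{\min}\}$. An iteration is \emph{minimal} if its value is $\delta_{\min}$, and \emph{regular} otherwise. Define
\[
\alpha=1-\frac1{4k}\qquad\text{and}\qquad\omega(x)=\min\{x,x^\alpha\}\quad(x\ge0).
\]
The function $\omega$ is nondecreasing, concave, subadditive and $1$-Lipschitz. For a set $S=\{y_1<\dots<y_s\}$ of positive numbers, put $y_0=0$, call the differences $y_i-y_{i-1}$ the \emph{spacings} of $S$, and let
\[
\len(S)=\sum_{i=1}^s\omega(y_i-y_{i-1}).
\]
For $\delta>0$, we call the instance \emph{$\delta$-spread} if $|S|\le\len(S/\delta)$ for every $S\subseteq D'$. Applied to singletons, this implies that $d\ge\delta$ for all $d\in D'$. We will show that a $\delta$-spread instance has $T=O(m+n\log m/\delta)$, and that $\delta$ can be chosen such that $\exP(1/\delta)=O(n^k\phi)$.

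We start with the contribution of a single gap to the potential.

\begin{lemma}\label{lem:potential}
If the instance is $\delta$-spread, then there is a nondecreasing function $F:[0,\infty)\to[0,\infty)$ such that $F(g)\le(8k+1)g/\delta$ and
\[
F(g)\ge F(d)+F(g-d)+\ind[d\in D']\qquad\text{for all }0<d<g.
\]
\end{lemma}
\begin{proof}
By scaling, we may assume that $\delta=1$. Let $\psi(0)=0$, and for $g>0$ let
\[
\psi(g)=\max_{S\subseteq D'\cap(0,g)}\bigl(|S|-\len(S\cup\{g\})\bigr).
\]
As the instance is $1$-spread, $\psi(g)\le0$. For $g\le1$, only $S=\varnothing$ is possible, so $\psi(g)=-\omega(g)$. Moreover,
\begin{equation}\label{eq:psi}
\psi(g)\ge\psi(y)-\omega(g-y)+\ind[y\in D']\qquad\text{for }0\le y<g.
\end{equation}
To see this, let $S$ attain $\psi(y)$, where $S=\varnothing$ if $y=0$. If $y\in D'$, use $S\cup\{y\}$ in the definition of $\psi(g)$. Otherwise, use $S$ and the subadditivity of $\omega$.

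Now let
\[
F(g)=\bigl(g+\psi(g)\bigr)+8k\bigl(g-\omega(g)\bigr).
\]
Both terms vanish at $0$. The first is nondecreasing by~\eqref{eq:psi}, and the second is nondecreasing because $\omega$ is $1$-Lipschitz. Also, $F(g)\le(8k+1)g$.

Given $0<d<g$, let $x=\min\{d,g-d\}$ and $y=g-x$. By~\eqref{eq:psi},
\begin{equation}\label{eq:drop}
F(g)-F(x)-F(y)\ge\ind[y\in D']-\omega(x)-\psi(x)+8k\bigl(\omega(x)+\omega(y)-\omega(g)\bigr).
\end{equation}
If $y<1$, then $d\notin D'$ and $\psi(x)=-\omega(x)$, and the right-hand side is nonnegative by subadditivity. If $y\ge1$, then $y\ge\max\{1,x\}$, and hence
\[
\omega(g)-\omega(y)\le\alpha xy^{\alpha-1}\le\alpha\,\omega(x).
\]
Since $8k(1-\alpha)=2$ and $\psi(x)\le0$, the right-hand side of~\eqref{eq:drop} is at least $\ind[y\in D']+\omega(x)\ge0$. If $d\in D'$, then either $y=d$ or $x=d\ge1$, and this quantity is at least $1$.
\end{proof}

The gaps may sum to $\Theta(m\cdot n)$. To avoid the factor $m$, we divide the sequence into phases and sum $F$ only over the machines that act as donors.

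\begin{lemma}\label{lem:regular}
If the instance is $\delta$-spread, then every improving sequence has $O(n\log m/\delta)$ regular iterations.
\end{lemma}
\begin{proof}
Let $K=(8k+1)/\delta$ and $\lambda_0=4kn/m\ge4k$. For $\lambda\in\{\lambda_0,2\lambda_0,4\lambda_0,\dots\}$, \emph{phase $\lambda$} consists of the iterations that start with $L_{\max}\in(\lambda,2\lambda]$. These iterations are consecutive. As $L_{\max}\le n$, at most $\log_2m$ phases are nonempty.

Fix a phase $\lambda$, and let $J$ be the set of its donors. Right after its last donation in the phase, a machine in $J$ has load more than $\lambda-k\ge\lambda/2$, and this still holds at the end of the phase. Hence $|J|\le2n/\lambda$, and the potential
\[
\Phi=\sum_{i\in J}F(g_i)
\]
is at most $4Kn$ at the start of the phase.

By Observation~\ref{obs:split} and Lemma~\ref{lem:potential}, an iteration whose receiver is in $J$ does not increase $\Phi$, and it decreases $\Phi$ by at least $1$ if it is regular. An iteration of value $d$ whose receiver is not in $J$ increases $\Phi$ by at most $F(d)\le Kd$. Machines outside $J$ only gain load during the phase, so the values of the latter iterations sum to at most $n$. Thus they increase $\Phi$ by at most $Kn$ in total, and at most $n/\delta$ of them are regular. Altogether, the phase has at most $5Kn+n/\delta$ regular iterations.

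The remaining iterations start with $L_{\max}\le\lambda_0$. For these, let $J$ be the set of all machines. Then $\Phi\le Km\lambda_0=4kKn$, which bounds the number of regular iterations among them.
\end{proof}

Next, we charge the minimal iterations to the regular ones.

\begin{lemma}\label{lem:minimal}
An improving sequence with $t$ regular iterations has at most $2t+m$ minimal iterations.
\end{lemma}
\begin{proof}
Let $Q\le m-1$ be the number of machines with gap larger than $\delta_{\min}$. In an iteration of value $d$, only the gap of the donor can grow, and it becomes at most $d$. So a regular iteration increases $Q$ by at most $1$, and a minimal iteration does not increase $Q$.

Suppose that a minimal iteration is directly followed by another one. Both use the same move $(A,B)$, and $A\ne\varnothing$. The receiver of the first is then the donor of the second, so its gap has dropped from more than $\delta_{\min}$ to $0$, and $Q$ has decreased. This happens at most $m-1+t$ times. At most $t+1$ minimal iterations are not directly followed by a minimal one.
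\end{proof}

\begin{corollary}\label{cor:det}
If the instance is $\delta$-spread, then $T=O(m+n\log m/\delta)$.
\end{corollary}

It remains to show that a perturbed instance is well spread. Since $\delta_{\min}$ has been set aside, a single tiny value does no harm, and two tiny values are much less likely. Englert et al.~\cite{ERV} use pairs of steps for a similar purpose in their analysis of 2-opt.

We multiply all values by $N\phi$. For an interval $I\subseteq(0,\infty)$, let $Z(I)$ be the number of moves whose scaled value lies in $I$, and let $Z_j(I)$ be the number of these moves that contain job $j$. Let $\beta=1-1/(2k)$, so that $\beta<\alpha$.

\begin{lemma}\label{lem:moments}
Let $\mu=|I|$. Then $\exP(Z(I))\le\mu$ and $\exP\bigl(Z(I)(Z(I)-1)\bigr)\le\mu^2$. If $\mu\ge1$, then $\sum_j\exP(Z_j(I)^2)\le3\mu^{2\beta}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:density}, a move is counted in $Z(I)$ with probability at most $\mu/N$. The coefficient vectors of two distinct moves are either opposite or linearly independent, and opposite moves cannot both have positive values. So two distinct moves are both counted with probability at most $(\mu/N)^2$. This gives the first two claims, as well as $\exP(Z_j(I))\le\mu/n$ and $\exP(Z_j(I)^2)\le\mu/n+\mu^2/n^2$. Since $Z_j(I)\le N/n$, we also have $\exP(Z_j(I)^2)\le N\mu/n^2$. Therefore,
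\[
\sum_j\exP(Z_j(I)^2)\le\mu+\frac{\mu\min\{\mu,N\}}n\le\mu+\frac{\mu^{2-1/k}N^{1/k}}n=\mu+2\mu^{2\beta}\le3\mu^{2\beta}.\qedhere
\]
\end{proof}

To control clusters of values at all scales, we use the \emph{dyadic intervals} $(a2^\ell,(a+1)2^\ell]$, where $a,\ell\ge0$ are integers. For a dyadic interval $I$ of length $1$, let $W_I=Z(I)$. For a longer one with halves $I'$ and $I''$, let
\[
W_I=\bigl(W_{I'}+W_{I''}-4|I|^\beta\bigr)^+.
\]
In words, each dyadic interval $I$ of length at least $2$ absorbs up to $4|I|^\beta$ values, and $W_I$ is the excess that it passes on to its parent.

\begin{lemma}\label{lem:excess}
For every dyadic interval $I$, we have $\exP(W_I^2)\le4|I|^{2\beta}$.
\end{lemma}
\begin{proof}
For $|I|=1$, this follows from Lemma~\ref{lem:moments}. Otherwise, let $V=W_{I'}+W_{I''}$. By induction, $\exP(V)\le4|I|^\beta$, so $W_I\le|V-\exP(V)|$. Let $V_j$ be computed in the same way as $V$, but ignoring all moves that contain job $j$. Then $V_j$ does not depend on $p_j$. Ignoring one move counted in $Z(I)$ changes $V$ by at most $1$, so $|V-V_j|\le Z_j(I)$. The Efron--Stein inequality and Lemma~\ref{lem:moments} give $\exP(W_I^2)\le\Var(V)\le3|I|^{2\beta}$.
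\end{proof}

\begin{lemma}\label{lem:spread}
There is a random variable $\delta>0$ such that the instance is almost surely $\delta$-spread and $\exP(1/\delta)=O(n^k\phi)$.
\end{lemma}
\begin{proof}
Define
\[
\Lambda=\max\Bigl\{1,\ \sup_{\ell\ge0}2^{-\alpha\ell}W_{(0,2^\ell]},\ \sup_{\ell\ge0}2^\ell\bigl(Z((0,2^{-\ell}])-1\bigr)^+\Bigr\},
\]
and let $\rho=1/\alpha\in(1,2)$. Every integer $z\ge0$ satisfies $((z-1)^+)^\rho\le z(z-1)$. Bounding the suprema by sums and using Lemmas~\ref{lem:moments} and~\ref{lem:excess}, we get
\begin{equation}\label{eq:Lambda}
\exP(\Lambda^\rho)\le1+\sum_{\ell\ge0}\bigl(2\cdot2^{(\beta-\alpha)\ell}\bigr)^\rho+\sum_{\ell\ge0}2^{(\rho-2)\ell}=O(1).
\end{equation}
We claim that there is a constant $C\ge2$ such that
\begin{equation}\label{eq:claim}
|S|\le C\Lambda\len(S)\qquad\text{for every }S\subseteq N\phi\cdot D'.
\end{equation}

Let $S$ be nonempty and $y=\max S$. First, suppose that $y\le1$, say $2^{-\ell-1}<y\le2^{-\ell}$. Then $\len(S)=y$. Since $S$ omits the smallest positive scaled value, $|S|\le Z((0,2^{-\ell}])-1\le2^{-\ell}\Lambda\le2\Lambda\len(S)$.

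Now suppose that $2^{\ell-1}<y\le2^\ell$ with $\ell\ge1$. Let $\nu_i$ be the number of dyadic intervals of length $2^i$ that meet $S$. We sum the inequality $W_{I'}+W_{I''}\le W_I+4|I|^\beta$ over all dyadic intervals $I\subseteq(0,2^\ell]$ of length at least $2$ that meet $S$. After cancelling terms and using that all $W_I$ are nonnegative, this gives
\begin{equation}\label{eq:tree}
|S|\le W_{(0,2^\ell]}+4\sum_{i=1}^\ell2^{\beta i}\nu_i.
\end{equation}
The first term is at most $\Lambda2^{\alpha\ell}\le2\Lambda\,\omega(y)\le2\Lambda\len(S)$.

For the second term, let $\sigma_i=\sum_z\min\{1,z/2^i\}$, where $z$ ranges over the spacings of $S$. Pick a point of $S$ in every other one of the $\nu_i$ intervals, starting with the first. Consecutive picked points are at least $2^i$ apart, so the spacings between them contribute at least $1$ to $\sigma_i$. Hence $\sigma_i\ge\nu_i/2-1$. Also, $\sigma_i\ge\min\{1,y/2^i\}\ge1/2$ for $i\le\ell$. It follows that $\nu_i\le6\sigma_i$. Summing geometric series, we obtain
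\[
\sum_{i=1}^\ell2^{\beta i}\nu_i\le6\sum_z\sum_{i\ge1}2^{\beta i}\min\{1,z/2^i\}=O\Bigl(\sum_z\min\{z,z^\beta\}\Bigr)=O(\len(S)).
\]
Together with~\eqref{eq:tree} and $\Lambda\ge1$, this proves~\eqref{eq:claim}.

Finally, let $1/\delta=N\phi\,(C\Lambda)^\rho$. For $t\ge1$, we have $\omega(tx)\ge t^\alpha\omega(x)$. Thus every $S\subseteq D'$ satisfies $\len(S/\delta)\ge C\Lambda\len(N\phi\cdot S)\ge|S|$, and $\exP(1/\delta)=O(N\phi)$ by~\eqref{eq:Lambda}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $k\ge1$ be a constant, $m\ge2$ and $\phi\ge1$. If $p_1,\dots,p_n$ are drawn independently from arbitrary densities $f_1,\dots,f_n:[0,1]\to[0,\phi]$, then the maximum length $T$ of a sequence of improving $k$-swaps satisfies
\[
\exP(T)=O(n^{k+1}\cdot\log m\cdot\phi).
\]
\end{theorem}
\begin{proof}
Apply Corollary~\ref{cor:det} with the random variable $\delta$ of Lemma~\ref{lem:spread}, take expectations, and recall that we may assume $m\le n$.
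\end{proof}

\section{A Smoothed Lower Bound for $k\ge3$ and $m\ge3$}

In this section, we construct improving sequences of length $\Omega(n^{k+1}\phi)$. Only machines $1$, $2$ and $3$ are used. The sequence consists of $\Omega(n\phi)$ \emph{rounds}. In each round, machines $1$ and $2$ take turns being critical for $\Omega(n^k)$ iterations, while the difference between their loads slowly shrinks. A single $3$-swap with machine $3$ then restores this difference. The same jobs are reused in every round, so the required moves have to exist in exponentially many schedules simultaneously.

It is convenient to use processing times with densities at most $1$ and to scale them into $[0,1]$ at the end. Let
\[
h=k-2\ge1,\qquad v=2k+4,\qquad H=8v,\qquad z_i=(2^i-1)v.
\]
Let $\Gamma$ be a large integer depending only on $k$, to be fixed in Lemma~\ref{lem:hit}. Let $r$ be a multiple of $40$ that is sufficiently large in terms of $k$ and $\Gamma$, let $q=18r$ and $\varepsilon=\Gamma^4r^{1-k}$, and let $\ell$ be an integer with $3\le\ell\le q$. The jobs are as follows, with independent and uniformly distributed processing times.
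\begin{center}
\begin{tabular}{lll}
\toprule
Class & Number of jobs & Interval\\
\midrule
$X$ & $\Gamma r$ & $[0,H]$\\
$Y_1,\dots,Y_h$ & $2q$ each & $[0,1]$\\
counters $C_1,C_2$, level $i\in\{1,\dots,\ell-1\}$ & $2$ per counter and level & $[z_i,z_i+1]$\\
counters $C_1,C_2$, level $\ell$ & $q$ per counter & $[z_\ell,z_\ell+1]$\\
ballast & $16q$ & $[z_\ell,z_\ell+1]$\\
fillers & at least $H\Gamma r+(h+11)q+2H$ & $[1,2]$\\
\bottomrule
\end{tabular}
\end{center}

A \emph{selection} consists of sets $U\subseteq X$ and $V_s\subseteq Y_s$ for $s=1,\dots,h$, each of size $r$. Its \emph{sums} are the numbers $p_a+p(b)$ with $a\in U$ and $b\in V_1\times\dots\times V_h$, where we identify $b$ with the set of its entries. Let $c_0=1/(64\cdot36^{2h})$. We call a selection \emph{dispersed} if it has at least $c_0/\varepsilon$ sums that are pairwise more than $\varepsilon$ apart. It will be important that $c_0$ does not depend on $\Gamma$.

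\begin{lemma}\label{lem:dispersed}
For every fixed $\Gamma$ and sufficiently large $r$, all selections are dispersed with probability at least $9/10$.
\end{lemma}
\begin{proof}
Let $y=36r$ be the size of each $Y_s$, and let $\mu=2\varepsilon y^{2h}\ge2\Gamma^4r^{h-1}$. An ordered pair of tuples $(a,b),(a',b')\in X\times Y_1\times\dots\times Y_h$ is a \emph{collision} if $|p_a+p(b)-p_{a'}-p(b')|\le\varepsilon$. The pair is \emph{generic} if the tuples differ in every coordinate. For $a\ne a'$, let $G_{aa'}$ be the number of generic collisions whose first coordinates are $a$ and $a'$.

Condition on the processing times in $X$. Then $G_{aa'}$ is a sum of at most $y^{2h}$ indicators, indexed by the pairs $(b,b')$. By Lemma~\ref{lem:density}, each has mean at most $2\varepsilon$, so $G_{aa'}$ has mean at most $\mu$. For the variance, we distinguish three kinds of ordered pairs of indicators.
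\begin{itemize}
\item Indicators that share no job are independent.
\item Pairing each $(b,b')$ with itself and with $(b',b)$ contributes at most $2\mu$ in total.
\item There are at most $4hy^{4h-1}$ other pairs. Their coefficient vectors are linearly independent, so each has covariance at most $4\varepsilon^2$ by Lemma~\ref{lem:density}.
\end{itemize}
The variance is therefore at most $2\mu+4h\mu^2/y$. Since $\mu\ge2\Gamma^4$, for large $r$ we get
\[
\exP\bigl((G_{aa'}-\mu)^+\bigr)\le\mu\sqrt{2/\mu+4h/y}\le2\mu/\Gamma^2.
\]

Let $G_0$ be the number of non-generic collisions between distinct tuples. For fixed $\Gamma$, there are $O(r^{2h+1})$ non-generic pairs of distinct tuples, and each is a collision with probability at most $2\varepsilon$. Hence $\exP(G_0)\le\mu r^2$ for large $r$. Consequently, $G_0+\sum_{a\ne a'}(G_{aa'}-\mu)^+$ has mean at most $3\mu r^2$. By Markov's inequality, it is at most $30\mu r^2$ with probability at least $9/10$.

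Suppose that this is the case, and consider any selection. The number of collisions among its $r^{h+1}$ tuples, including those of a tuple with itself, is at most $r^{h+1}+\mu r^2+30\mu r^2\le32\mu r^2$. By Tur\'an's theorem, there are at least $r^{2h+2}/(32\mu r^2)=c_0/\varepsilon$ tuples of which no two collide.
\end{proof}

Next, we show that these sums can be completed to moves with prescribed values. Let $w=\varepsilon/r$. A \emph{bin} is an open interval $(iw,(i+1)w)\subseteq[k-1,k+6]$ with $i$ an integer, and a \emph{window} is a set of $r$ consecutive bins. A job $a\in X$ is \emph{$(+1)$-eligible} if $p_a\ge H/4$, and \emph{$(-1)$-eligible} if $p_a\le3H/4$.

\begin{lemma}\label{lem:hit}
The constant $\Gamma$ can be chosen such that, for sufficiently large $r$, the following holds with probability at least $3/4$. For every $\tau\in\{+1,-1\}$, every selection in which all jobs of $U$ are $\tau$-eligible, and every union $R$ of at least $r/10$ bins of one window, more than $20r$ jobs $a'\in X$ satisfy
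\[
\tau(p_a-p_{a'})+p(b)\in R\qquad\text{for some }a\in U\text{ and }b\in V_1\times\dots\times V_h.
\]
\end{lemma}
\begin{proof}
Replacing $p_a$ by $H-p_a$ for all $a\in X$ preserves the distribution and interchanges the two signs. It therefore suffices to bound the failure probability for $\tau=+1$ by $1/8$.

Fix a selection and a set $R$, and condition on the processing times of the selected jobs. These determine whether the selection is dispersed and whether the jobs of $U$ are eligible. Suppose that both hold. A job $a'$ has the desired property if $p_{a'}$ lies in
\[
E=\{x-d:\ x\text{ is a sum of the selection},\ d\in R\}.
\]
The set $R$ has diameter at most $\varepsilon$ and measure at least $\varepsilon/10$. So $E$ contains at least $c_0/\varepsilon$ disjoint translates of $-R$ and has measure at least $c_0/10$. Moreover, $E\subseteq[0,H]$, since $p_a\in[H/4,H]$ and $0\le d-p(b)\le k+6\le H/4$.

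Thus the jobs of $X\setminus U$ fall into $E$ independently, each with probability at least $\eta=c_0/(10H)$. For $\Gamma\ge80/\eta$, the expected number of such jobs is at least $\eta\Gamma r/2\ge40r$. By the Chernoff bound, their number is at most $20r$ with probability at most $\exp(-\eta\Gamma r/16)$.

There are at most $(e\Gamma)^r2^{36hr}$ selections and at most $2^r\cdot7/w$ sets $R$, and $1/w$ is polynomial in $r$. As $\eta$ does not depend on $\Gamma$, we can fix $\Gamma\ge80/\eta$ such that $\eta\Gamma/16>\ln(e\Gamma)+36h+1$. By a union bound and Lemma~\ref{lem:dispersed}, the failure probability is at most $1/10+o(1)\le1/8$.
\end{proof}

Let $\Delta=L_1-L_2$. We call a schedule \emph{balanced} if
\begin{itemize}
\item[(B1)] machine $1$ has exactly $q$ jobs of each of $X,Y_1,\dots,Y_h$, and machine $2$ has the other jobs of these classes;
\item[(B2)] the average processing time in $X\cap M_1$ lies in $[3H/8,5H/8]$; and
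\item[(B3)] all other machines have load less than $\min\{L_1,L_2\}$.
\end{itemize}
From such a schedule, we can perform many iterations that hardly change $|\Delta|$.

\begin{lemma}\label{lem:block}
Suppose that the event of Lemma~\ref{lem:hit} holds. From every balanced schedule with $|\Delta|\in[k,k+6]$, there is a sequence of $r/20$ improving $k$-swaps between machines $1$ and $2$ that uses only jobs of $X,Y_1,\dots,Y_h$. At its end, \textup{(B1)} holds, the sign of $\Delta$ is unchanged, and $|\Delta|$ has decreased by at most $\varepsilon$.
\end{lemma}
\begin{proof}
Let $g$ be the initial value of $|\Delta|$, and consider the window formed by the $r$ highest bins contained in $(0,g)$. It exists for large $r$, because $\varepsilon$ tends to $0$.

For $a\in X\cap M_1$, $a'\in X\cap M_2$ and $b\in Y_1\times\dots\times Y_h$, we consider two kinds of moves. If $b\subseteq M_1$, then $(\{a\}\cup b,\{a'\})$ is a move of \emph{direction} $+1$, with donor $1$. If $b\subseteq M_2$, then $(\{a'\}\cup b,\{a\})$ is a move of direction $-1$, with donor $2$. A move of direction $\tau$ contains $k$ jobs and has value $\tau(p_a-p_{a'})+p(b)$.

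Take a maximal family of pairwise job-disjoint moves of this form with values in the bins of the window, subject to having at most one move per bin and direction. The family has at most $2r$ moves. We claim that, for each direction $\tau$, fewer than $r/10$ bins have no move of that direction. Suppose otherwise, and let $R$ be the union of these bins. By (B2), at least a fraction $(3/8-1/4)/(3/4)=1/6$ of the jobs in $X\cap M_1$ are $\tau$-eligible, that is, at least $3r$ jobs. So we can form a selection from $r$ unused $\tau$-eligible jobs of $X\cap M_1$ and, for each $s$, from $r$ unused jobs of $Y_s$ on the donor of direction $\tau$. Lemma~\ref{lem:hit} provides more than $20r=q+2r$ jobs $a'$. One of them is unused and on machine $2$, which contradicts maximality.

Call a bin of the window \emph{full} if the family contains a move of each direction for it. Fewer than $r/5$ bins of the window are not full. We now repeat the following step. If currently $|\Delta|=g'$, take the highest full bin contained in $(0,g')$, and perform its move whose donor is the critical machine. The value $d$ of this move satisfies $g'/2<d<g'$, as $d\ge g-2\varepsilon$. So the $k$-swap is improving, the other machine becomes critical, and the new value of $|\Delta|$ is
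\[
2d-g'=g'-2(g'-d)<d.
\]
In particular, no bin is used twice. As the moves are job-disjoint, each is still available when it is needed. Condition (B3) is preserved because $\min\{L_1,L_2\}$ increases.

If the interval $(d,g')$ contains $s$ bins, then $g'-d\le(s+2)w$. These $s$ bins belong to the window and are not full, and different steps skip different bins. During the first $r/20$ steps, $|\Delta|$ therefore decreases by at most
\[
2\Bigl(2\cdot\frac r{20}+\frac r5\Bigr)w=\frac{3\varepsilon}5.
\]
Hence the lowest $2r/5$ bins of the window stay below $|\Delta|$. One of them is full, so all $r/20$ steps can be carried out. Finally, $r/20$ is even and the directions alternate, so (B1) and the sign of $\Delta$ are restored at the end.
\end{proof}

To restore $|\Delta|$, we use the counters. Counting in binary by means of $3$-swaps is the idea behind the worst-case lower bound in~\cite{RSV1}. We need a version in which all steps have nearly the same value. For $i\in\{1,2\}$, the jobs of $C_i$ start on machine $i$ and are always on machine $i$ or machine $3$. A \emph{tick} of machine $i$ takes a job of lowest level in $C_i\cap M_i$, say of level $j$. If $j=1$, this job jumps to machine $3$. Otherwise, it is exchanged with the two jobs of $C_i$ of level $j-1$, which are on machine $3$ by the choice of $j$.

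\begin{lemma}\label{lem:tick}
Each of the machines $i\in\{1,2\}$ can tick at least $q(2^\ell-1)$ times. Every tick has a value in $[v-2,v+1]$. After $t$ ticks, the decrease of $p(C_i\cap M_i)$ differs from $tv$ by at most $3q$.
\end{lemma}
\begin{proof}
Call $z_j$ the nominal size of a job of level $j$. Since $z_1=v$ and $z_j-2z_{j-1}=v$, every tick decreases the total nominal size of $C_i\cap M_i$ by exactly $v$. This total is initially at least $qz_\ell$, and a tick is possible as long as it is positive. The other two claims hold because each processing time exceeds its nominal size by a number in $[0,1]$, and $|C_i|\le q+2\ell\le3q$.
\end{proof}

We can now put the rounds together.

\begin{lemma}\label{lem:rounds}
For sufficiently large $r$, with probability at least $2/3$, there is a sequence of $\Omega(2^\ell r^{k+1})$ improving $k$-swaps that starts with all jobs on machine $1$. On the same event, this remains true if arbitrary extra jobs with processing times in $(0,H]$ are added.
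\end{lemma}
\begin{proof}
Fix a set $X_0$ of $q$ jobs of $X$. By the law of large numbers, its average processing time is within $H/16$ of $H/2$ with probability $1-o(1)$. We assume this event and that of Lemma~\ref{lem:hit}.

We first define a schedule $\sigma_0$. Machine $1$ gets $X_0$, half of each $Y_s$, the counter $C_1$ and half of the ballast. Machine $2$ gets the rest of $X$, of each $Y_s$ and of the ballast, and the counter $C_2$. Each extra job goes to whichever of the two machines has less extra load so far. At this point, $|\Delta|\le H\Gamma r+hq+3q+8q+H$. If all fillers are put on machine $2$, then $\Delta\le-H$, and if all are put on machine $1$, then $\Delta\ge H$. Reassigning one filler changes $\Delta$ by at most $4$, so we can place the fillers such that $\Delta\in[k+2,k+6]$. Starting with all jobs on machine $1$, we reach $\sigma_0$ by jumping the appropriate jobs to machine $2$ one at a time. These jumps are improving, since $L_1>L_2$ after each of them.

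From now on, the ballast, the fillers and the extra jobs stay in place, and machine $3$ receives only counter jobs. Thus we always have
\[
L_3\le6q(z_\ell+1)\le7qz_\ell\qquad\text{and}\qquad\min\{L_1,L_2\}\ge8qz_\ell.
\]
Hence (B3) holds throughout, and every tick of a critical machine is improving.

A round starts with (B1) and $|\Delta|\in[k+2,k+6]$. We apply Lemma~\ref{lem:block} as long as $|\Delta|\ge k$; condition (B2) is checked below. Since improving sequences are finite, this ends with $|\Delta|\in[k-1,k)$, and it takes at least $2/\varepsilon$ applications. Then the critical machine ticks. The value of the tick lies in $[2k+2,2k+5]$, so $\Delta$ changes its sign and $|\Delta|$ is again in $[k+2,k+6]$. Machines $1$ and $2$ therefore tick alternately, and Lemma~\ref{lem:tick} allows $2q(2^\ell-1)$ rounds.

To check (B2), compare $\sigma_0$ with a schedule to which we want to apply Lemma~\ref{lem:block}. The value of $\Delta$ has changed by at most $2(k+6)$. The contribution of $Y_1,\dots,Y_h$ to $\Delta$ has changed by at most $2hq$. The numbers of ticks of the two machines differ by at most one, so by Lemma~\ref{lem:tick}, the contribution of the counters has changed by at most $v+6q$. The only other contribution that changes is that of $X$, which equals $2p(X\cap M_1)-p(X)$. For large $r$, it follows that
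\[
|p(X\cap M_1)-p(X_0)|\le(h+3)q+k+6+v/2\le(k+2)q=qH/16.
\]
So the average processing time in $X\cap M_1$ is within $H/8$ of $H/2$, which is (B2).

In total, the number of iterations is at least
\[
2q(2^\ell-1)\cdot\frac2\varepsilon\cdot\frac r{20}=\Omega(2^\ell r^{k+1}).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
For every $k\ge3$, there is a constant $c>0$ such that the following holds for all sufficiently large $n$, all $m\ge3$ and all $1\le\phi\le2^{cn}$. There are densities $f_1,\dots,f_n:[0,1]\to[0,\phi]$ such that, with probability at least $1/2$, the schedule with all jobs on one machine admits a sequence of at least $c\cdot n^{k+1}\cdot\phi$ improving $k$-swaps. In particular, for these densities,
\[
\exP(T)=\Omega(n^{k+1}\cdot\phi).
\]
\end{theorem}
\begin{proof}
First, let $\phi\ge H$, and let $\ell=\lfloor\log_2(\phi/v)\rfloor\ge3$. For $\ell\le q$, the construction requires only $O(r)$ jobs. We can thus choose $r=\Theta(n)$ and make all remaining jobs fillers. The condition $\ell\le q$ then holds if $c$ is small enough. Every interval in the construction has length at least $1$ and is contained in $[0,2^\ell v]\subseteq[0,\phi]$. Dividing all processing times by $\phi$ gives densities on $[0,1]$ that are bounded by $\phi$, and it does not affect which $k$-swaps are improving. As $2^\ell>\phi/(2v)$, the claim follows from Lemma~\ref{lem:rounds}.

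Now let $1\le\phi<H$, so that it suffices to find $\Omega(n^{k+1})$ iterations. Let all densities be uniform on $[0,1]$, and multiply the processing times by $H$. For $\ell=3$, the construction has a constant number of classes, where each level of each counter is regarded as a class. Their intervals lie in $[0,H]$ and have length at least $1$. Split the jobs in advance into groups of nearly equal size, one for each class. With probability $1-o(1)$, in every group at least a fraction $1/(2H)$ of the jobs fall into the interval of its class. Conditioned on which jobs do so, their processing times are independent and uniform on these intervals. Taking the required number of them from each group, in order of their indices, yields the construction with $r=\Theta(n)$. We treat all other jobs as extra jobs and apply Lemma~\ref{lem:rounds}. The overall probability of success is at least $2/3-o(1)\ge1/2$.
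\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the following.

\begin{corollary}
For fixed $k\ge3$ and $m\ge3$, and for $1\le\phi\le2^{cn}$, the supremum of $\exP(T)$ over all densities $f_1,\dots,f_n:[0,1]\to[0,\phi]$ is $\Theta(n^{k+1}\cdot\phi)$.
\end{corollary}

\begin{thebibliography}{99}

\bibitem{AS}
N.~Alon and J.H.~Spencer.
\emph{The Probabilistic Method}. Wiley, fourth edition, 2016.

\bibitem{BV}
R.~Beier and B.~V\"ocking.
Random knapsack in expected polynomial time.
In \emph{Proceedings of STOC}, pages 232--241, 2003.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{BHW}
P.~Brucker, J.~Hurink, and F.~Werner.
Improving local search heuristics for some scheduling problems. Part II.
\emph{Discrete Applied Mathematics}, 72(1--2):47--69, 1997.

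\bibitem{BER}
T.~Brunsch, M.~Etscheid, and H.~R\"oglin.
Bounds for the convergence time of local search in scheduling problems.
In \emph{Proceedings of WINE}, 2016.

\bibitem{ERV}
M.~Englert, H.~R\"oglin, and B.~V\"ocking.
Worst case and probabilistic analysis of the 2-opt algorithm for the TSP.
\emph{Algorithmica}, 68(1):190--264, 2014.

\bibitem{GGM}
Y.~Giannakopoulos, A.~Grosz, and T.~Melissourgos.
On the smoothed complexity of combinatorial local search.
\emph{Mathematics of Operations Research}, 2025. arXiv:2211.07547.

\bibitem{HV}
C.A.J.~Hurkens and T.~Vredeveld.
Local search for multiprocessor scheduling: how many moves does it take to a local optimum?
\emph{Operations Research Letters}, 31(2):137--141, 2003.

\bibitem{RSV1}
L.~Rohwedder, A.~Safari, and T.~Vredeveld.
A $k$-swap local search for makespan scheduling.
\emph{Computers \& Operations Research}, 183:107168, 2025. arXiv:2401.05956.

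\bibitem{RSV2}
L.~Rohwedder, A.~Safari, and T.~Vredeveld.
Smoothed analysis of the $k$-swap neighborhood for makespan scheduling.
\emph{Operations Research Letters}, 59:107244, 2025. arXiv:2411.17245.

\bibitem{SV}
P.~Schuurman and T.~Vredeveld.
Performance guarantees of local search for multiprocessor scheduling.
\emph{INFORMS Journal on Computing}, 19(1):52--63, 2007.

\bibitem{ST}
D.A.~Spielman and S.H.~Teng.
Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time.
\emph{Journal of the ACM}, 51(3):385--463, 2004.

\end{thebibliography}

\end{document}
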